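# Galois Groups in Structured Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean distance degree $D$ counts the complex critical points of a low-rank approximation problem. We determine the Galois group of these points for unstructured matrices and for Hankel matrices, for every format, every rank and every choice of positive weights. It is the full symmetric group $S_D$, except for unstructured matrices with weights of rank one, where the Eckart–Young theorem applies. Outside that case, an exact solution cannot be reduced to equations of degree below $D$ once $D\ge5$. The proof shows that the group is controlled by the focal points on a single real normal line.

## 1. Introduction

Fix a linear space $\mathcal L\subset\mathbb R^{m\times n}$, a matrix $\Lambda=(\lambda_{ij})$ of positive weights, and integers $1\le r<m\le n$. Given data $U\in\mathcal L$, *structured low-rank approximation* asks us to
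$$
\text{minimize}\quad \sum_{i,j}\lambda_{ij}(x_{ij}-u_{ij})^2\quad\text{subject to}\quad X\in\mathcal L,\ \ \operatorname{rank}(X)\le r. \tag{1}
$$
Suppose $\mathcal L=\mathbb R^{m\times n}$ and $\Lambda$ has rank one. Rescaling rows and columns makes all weights equal, and a singular value decomposition solves (1).

Ottaviani, Spaenlehauer and Sturmfels [11] studied exact solutions for other weights and structures. They computed the number $D$ of complex critical points, the *ED degree* of [3], in many cases, and proposed it as the measure of the algebraic complexity of (1).

The number $D$ alone does not exclude a shortcut. With equal weights there are $\binom mr$ critical points, but one equation of degree $m$ produces them all. Such shortcuts are detected by the *Galois group* $G$. It consists of the permutations of the critical points obtained by moving generic complex data along loops. We prove that, for two basic families, the singular value decomposition is the only source of a group smaller than $S_D$.

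**Theorem 1.1.** *Let $\mathcal L=\mathbb R^{m\times n}$, and let $\Lambda$ be any positive matrix of rank at least two. Then $G=S_D$, and $D\ge\binom mr$.*

**Theorem 1.2.** *Let $\mathcal L$ be the space of $m\times n$ Hankel matrices, put $d=m+n-2$, and let $\Lambda$ be any positive matrix. Then $G=S_D$, and $D\ge\binom{\lfloor d/2\rfloor}{r}$. If $d\ge 4r-1$, the same holds for every positive definite quadratic form on $\mathcal L$.*

**Corollary 1.3.** *In either theorem, suppose the weights are rational. For all rational $U$ outside a thin set, the entries of a global minimizer generate a number field of degree $D$ whose normal closure has group $S_D$. If $D\ge5$, the minimizer cannot be obtained from $U$ by finitely many arithmetic operations, radicals, and eigenvalue problems of size less than $D$.*

Thin sets are the exceptional sets in Hilbert's irreducibility theorem [12, Chapter 3].

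The closest earlier work is that of Duff [4], who measures the cost of exact solving by an invariant of $G$, the Galois width. He proved that equal weights give the group $S_m$ acting on $r$-subsets, and he suggested that generic weights should give $S_D$. Theorem 1.1 confirms this and identifies all exceptional weights. Galois obstructions in geometric optimization appear in Bajaj's work [1]. Gillis and Glineur [7] proved NP-hardness when the weights are part of the input, whereas our results concern each fixed $\Lambda$. De Moor [2] recast the Hankel problem as an eigenvalue problem. Corollary 1.3 shows how large such a problem must be.

The main difficulty is that the weights are arbitrary. Those used in practice are often special. Under specialization, critical points escape to infinity, $D$ drops, and new components of the branch locus can appear. No formula for $D$ is known in this generality. We avoid the branching at infinity by using the fact that all focal points on a real normal line are real.

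Section 2 turns this fact into a criterion for $G=S_D$ that applies to real cones in general. Sections 3 and 4 verify the criterion for weighted matrices and for Hankel matrices. Two examples show what the theorems say.

**Example 1.** Let $m=n=20$ and $r=10$. With equal weights, (1) is an eigenvalue problem of size $20$. Change one of the $400$ weights by any nonzero rational amount, keeping it positive. An exact solution now requires an eigenvalue problem of size at least $\binom{20}{10}=184756$. ♢

**Example 2.** For Hankel matrices, [11, §4] lists ED degrees for the Euclidean norm of the sequence, the Frobenius norm, and the invariant norm on binary forms. For $3\times3$ matrices and $r=2$, the three groups are therefore $S_{13}$, $S_9$ and $S_7$. For $5\times5$ matrices and $r=3$, they are $S_{334}$, $S_{246}$ and $S_{134}$. ♢

## 2. Real Focal Points

Let $V$ be a Euclidean space of dimension $N$, with its inner product extended bilinearly to $V_{\mathbb C}$. Let $\mathcal X\subset V_{\mathbb C}$ be a proper nonzero irreducible cone whose real points are Zariski dense. Its *conormal variety* $\mathcal N$ is the closure of
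$$
\{(x,y):x\in\mathcal X_{\rm reg},\ y\perp T_x\mathcal X\}.
$$
It is irreducible of dimension $N$. By biduality it is also the conormal variety of the dual cone $\mathcal X^*$, the image of its second projection [3, §5]. The map
$$
\pi:\mathcal N\to V_{\mathbb C},\qquad (x,y)\mapsto x+y
$$
has degree $D$ and monodromy group $G$. This is the Galois group of the associated extension of function fields [8].

A critical point $x\in\mathcal X_{\rm reg}$ for the data $u$ is *degenerate along* $v\ne0$ if $(v,-v)$ is tangent to $\mathcal N$ at $(x,u-x)$. These vectors make up the kernel of $d\pi$. Since $\mathcal N$ is Lagrangian, they satisfy
$$
v\perp\operatorname{im}(d\pi). \tag{2}
$$

Let $\mathcal N^\circ$ be the open set where $x$ is regular and the inner product is nondegenerate on $T_x\mathcal X$. There the *shape operator* $A_y$ on $T_x\mathcal X$ is the self-adjoint map with $\langle A_y\dot x,\dot x\rangle=\langle y,\ddot x\rangle$ for curves in $\mathcal X$. Up to a unit, the Jacobian of $\pi$ is
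$$
f(x,y)=\det(I-A_y).
$$
Its zero set $\mathcal F\subset\mathcal N^\circ$ is the *focal divisor*. Since $f(x,0)=1$, no component of $\mathcal F$ is stable under scaling $y$. Hence every component meets every dense Zariski open set that is stable under this scaling.

**Theorem 2.1.** *Assume the following.*

1. *Every irreducible divisor of $\mathcal N$ lying over $\mathcal X_{\rm sing}$ dominates $\mathcal X^*$.*
2. *The function $f$ vanishes to first order along each component of $\mathcal F$.*
3. *If $(x,y)$ is general in a component of $\mathcal F$ and $A_yv=v\neq0$, then $x$ is the only regular critical point for $x+y$ that is degenerate along $v$.*

*Then $G=S_D$.*

We use the following connectedness theorem [5, Theorem 2.1]: under a surjective morphism from an irreducible projective variety to a projective space, every line has connected preimage. The use of connectedness to force ramification goes back to Fulton–Hansen and Gaffney–Lazarsfeld; see [5, 6]. For the relation between critical points at infinity and isotropic vectors, compare [10].

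*Proof.* Take a general real point $(x,y)\in\mathcal N$. By a dimension count, the line $t\mapsto(x,ty)$ meets every component of $\mathcal F$, transversally and only in general points. These points are real, because $A_y$ is real and symmetric. Thus real points are Zariski dense in each component, and at a general one $\ker d\pi$ is a line. Fix a component, and let $\Phi$ be the closure of its image under $\pi$.

*Step 1: $\Phi$ is a hypersurface.* Otherwise it has codimension two. Through a general real point of the component there is then a real arc $(x(t),u-x(t))$ in a fiber of $\pi$. By (2), $\dot x$ lies in the normal plane of $\Phi$ at $u$. Also, $x(t)$ has constant distance from $u$. So it is an arc of a circle. All but finitely many points of this circle give general points of the component. Two antipodal points are degenerate along the same vector, contrary to hypothesis 3.

*Step 2: No critical point goes to infinity along $\Phi$.* Near a general real point of $\Phi$, choose coordinates $(s,z_2,\dots,z_N)$ with $\Phi=\{s=0\}$. Each branch $\tilde x(u)$ of the critical points is a Puiseux series in $s$. The form
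$$
\langle\tilde x,du\rangle=p\,ds+\textstyle\sum_j q_j\,dz_j
$$
is closed, so $\partial_sq_j=\partial_{z_j}p$. If some $q_j$ has a pole along $\Phi$, then $p$ has one of higher order. Hence, if $\tilde x$ has a pole of order $\mu>0$, its leading coefficient is normal to $\Phi$.

That normal is not isotropic, because it is real at real points. So $\langle\tilde x,\tilde x\rangle$ has a pole of order $2\mu$. This contradicts the identity $\langle\tilde x,\tilde x\rangle=\langle\tilde x,u\rangle$, which holds because $\mathcal X$ is a cone.

*Step 3: The monodromy around $\Phi$ is a transposition.* Let $u\in\Phi$ be general. The fiber $\pi^{-1}(u)$ is finite, and each of its points is general on some divisor of $\mathcal N$. By Step 2, every branch converges to one of these points.

By biduality, $\pi$ is a local isomorphism at $(0,y)$ for general $y\in\mathcal X^*$. A divisor over $\mathcal X_{\rm sing}$ is stable under scaling $x$, so by hypothesis 1 it contains such a point. Thus $\pi$ is a local isomorphism at its general point.

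At the remaining points of the fiber, $\operatorname{im}(d\pi)$ contains $T_u\Phi$. By (2), they can be degenerate only along the normal to $\Phi$. Hypothesis 3 leaves exactly one degenerate point. Its ramification index is two by hypothesis 2.

*Step 4: The transpositions in $G$ generate a transitive group.* Let $H$ be the normal subgroup they generate. The action of $G$ on the set of $H$-orbits defines a finite map $W\to\mathbb P(V_{\mathbb C})$, with $W$ normal and irreducible. We may work projectively because critical points scale with the data.

For general real $(x,y)\in\mathcal N$, let $\ell$ be the projective line through $x$ and $y$. The section $sx+ty\mapsto(sx,ty)$ lifts $\ell$ to a curve $\ell'\subset W$. We claim that $W\to\mathbb P(V_{\mathbb C})$ is a local isomorphism at every point of $\ell'$.

- Where $\pi$ is a local isomorphism, our branch is single-valued nearby, and so is its $H$-orbit. This includes the point $s=0$.
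- Every other point of $\ell$ is a general point of one of the hypersurfaces $\Phi$. Its local monodromy lies in $H$ by Step 3, so it acts trivially on the orbits.

This proves the claim. Hence $\ell'$ is open and closed in the preimage of $\ell$. By connectedness it is the whole preimage, so $W$ has degree one and $H$ is transitive. A transitive group generated by transpositions is the full symmetric group. ∎

Next we deduce the arithmetic statement from the two main theorems.

*Proof of Corollary 1.3.* The Galois group over $\mathbb Q(U)$ contains $G$, so it is $S_D$. It remains $S_D$ for all rational $U$ outside a thin set [12, §3.3]. We may assume $\operatorname{rank}U>r$.

A minimizer has rank exactly $r$. Otherwise its residual would be orthogonal to all rank-one matrices in $\mathcal L$, and these span $\mathcal L$. So it is one of the $D$ critical points, which gives the first assertion.

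Consider a tower of fields in which each step adjoins a radical or a root of a polynomial of degree less than $D$. Every composition factor of the Galois group of its normal closure is cyclic or a subquotient of $S_{D-1}$. For $D\ge5$, the simple group $A_D$ is neither. ∎

## 3. Weighted Matrices

In this section $\mathcal X$ is the variety of $m\times n$ matrices of rank at most $r$, and $\operatorname{rank}\Lambda\ge2$. We write $*$ for the entrywise product.

The map $X\mapsto\Lambda*(U-X)$ identifies our critical points with those for rank $m-r$, weights $1/\lambda_{ij}$ and data $\Lambda*U$; see [11, §2]. The reciprocal weights also have rank at least two. We may therefore assume $2r\le m\le n$. Permuting or positively rescaling the rows and columns of $\Lambda$ gives an isomorphic problem.

For $(x,y)\in\mathcal N$, put $\hat y=\Lambda*y$. Then $x\hat y^T=0$ and $\hat y^Tx=0$. If $x$ has rank $r$, there are $g\in GL_m$ and $h\in GL_n$ with
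$$
x=g\begin{pmatrix}Z^{-1}&0\\0&0\end{pmatrix}h^T,\qquad
\hat y=g^{-T}\begin{pmatrix}0&0\\0&Y\end{pmatrix}h^{-1}.
$$
Suppose $x$ is degenerate along $v$, and put $w=\Lambda*v$. Differentiation gives $v\hat y^T=xw^T$ and $\hat y^Tv=w^Tx$. Together with $v\in T_x\mathcal X$, this yields
$$
v=g\begin{pmatrix}\bullet&\alpha\\ \beta^T&0\end{pmatrix}h^T,\qquad
w=g^{-T}\begin{pmatrix}0&\alpha'\\ \beta'^T&\bullet\end{pmatrix}h^{-1}, \tag{3}
$$
$$
(\alpha',\beta')=J(\alpha,\beta):=(Z^T\beta Y,\ Z\alpha Y^T). \tag{4}
$$

The matrix $K=vw^T$ depends only on $v$. By (3) and (4),
$$
g^{-1}Kg=\begin{pmatrix}(\alpha Y^T)(\beta^TZ)&\bullet\\0&(\beta^TZ)(\alpha Y^T)\end{pmatrix}. \tag{5}
$$
The two matrices on the diagonal have the same nonzero eigenvalues, with multiplicity. So each nonzero eigenvalue of $K$ has even multiplicity. A *block* of $K$ is a two-dimensional generalized eigenspace for a nonzero eigenvalue. It is a *Jordan block* if $K$ is not scalar on it.

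**Lemma 3.1.** *If $K$ has $r$ Jordan blocks, then all regular critical points that are degenerate along $v$ have the same column space and the same row space.*

*Proof.* By (5), the column space is $K$-invariant, and each of the $r$ nonzero eigenvalues occurs on it once. It is therefore spanned by the $r$ corresponding eigenlines of $K$. For the row space, use $v^Tw$, which has the same Jordan structure at nonzero eigenvalues. ∎

**Example 3.** Let $m=n=2$ and $r=1$. After rescaling, $\Lambda=\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$ with $\lambda\ne1$. For real $t$, consider
$$
x=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad
v=\begin{pmatrix}-2t(\lambda+t^2)&1-t^4\\1-t^4&2t(1+\lambda t^2)\end{pmatrix}.
$$
The matrix $v$ spans the symmetric tangent vectors orthogonal to $x$. Transposition is an isometry, so $v$ is an eigenvector of the shape operator. Its eigenvalue is nonzero because the conic of symmetric rank-one matrices has no flex. Hence $A_yv=v$ for a suitable normal vector $y$. We find
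$$
K_{12}=2t(1-t^4)(1-\lambda^2).
$$
Thus $K$ has a Jordan block for general $t$. ♢

We shall show that this one example forces $r$ Jordan blocks at a general focal point.

For real $(g,h)$, the two zero submatrices in (3) determine $v$ from $(\alpha,\beta)$. They give $(\alpha',\beta')=M(\alpha,\beta)$, where $M$ is the positive definite matrix of the form $\|v\|_\Lambda^2$. It depends rationally on $(g,h)$. We restrict $(g,h)$ to a Zariski open set, containing all real pairs, on which this construction is defined and $M$ is invertible. The second fundamental form in the direction $y$ is $2\operatorname{tr}(\beta^TZ\alpha Y^T)$, so
$$
f=\det(I-M^{-1}J).
$$
From now on we regard $\mathcal F=\{f=0\}$ as a hypersurface in the variables $(g,h,Z,Y)$, and we allow $Z$ to be singular. Formulas (3)–(5) remain valid for $(\alpha,\beta)\in\ker(M-J)$. Until the proof of Theorem 1.1, we exclude $m=n=2$. Then $n-r\ge2$.

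**Lemma 3.2.** *For real $(g,h)$, the polynomial $f(Z,Y)$ is irreducible over $\mathbb C$. It remains irreducible if $Z$ is fixed to be a real matrix of rank one, or if $Z$ and $Y$ are supported on their leading $k\times k$ submatrices, with $2\le k\le r$.*

*Proof.* For real $Z,Y$ we have $f(tZ,Y)=f(Z,tY)=\prod_i(1-\mu_it)$ with real $\mu_i$. Take a nonconstant factor of $f$, normalized to equal $1$ at $Y=0$. The sum of the $\mu_i^2$ belonging to this factor is a nonzero polynomial of bidegree $(2,2)$, and it is nonnegative at real points.

A nonnegative quadratic form that vanishes on a spanning set is zero. So this sum is positive for general real $Z=pq^T$ and $Y=ab^T$. Every nonconstant factor of $f$ therefore restricts to a nonconstant polynomial in $b$.

For these $Z,Y$, the quadratic form of $J$ is $2\ell_1\ell_2$, where $\ell_1=p^T\beta a$ and $\ell_2=q^T\alpha b$. With the inner product $M^{-1}$ on linear forms,
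$$
f=(1-\langle\ell_1,\ell_2\rangle)^2-\langle\ell_1,\ell_1\rangle\langle\ell_2,\ell_2\rangle .
$$
Since $b$ has at least two entries, the homogenization of this quadric has rank at least three. So it is irreducible, and hence so is $f$. The same argument applies to both restrictions. ∎

Since $f=1$ at $Y=0$, it follows that $\mathcal F$ is reduced and irreducible. Its locus $\operatorname{rank}Z=1$ is also irreducible.

**Proposition 3.3.** *At a general point of $\mathcal F$, the matrix $K$ has $r$ Jordan blocks.*

*Proof.* At a smooth point of $\mathcal F$, the kernel of $M-J$ is a line. Conversely, a point is smooth if this kernel is spanned by a vector with $\|v\|_\Lambda^2\neq0$, as one sees by scaling $Z$.

The pairs consisting of a smooth point and a block of $K$ form a manifold, locally isomorphic to $\mathcal F$. Indeed, the eigenvalue of a block cannot split, because multiplicities are even. When $\operatorname{rank}Z=1$ there is at most one block, so these pairs form a connected set. Call a block *principal* if it lies in the connected component containing this set.

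Place Example 3 on a nonsingular $2\times2$ submatrix of $\Lambda$, with all other entries of $Z$ and $Y$ zero. This gives a principal Jordan block. Being scalar on a block is an analytic condition, so Jordan blocks are open and dense among principal blocks. It suffices to find one point with $r$ principal blocks, and we may assume $r\ge2$.

*Step 1: The induction.* Set $g=I$ and $h=I$. Then $M(\alpha,\beta)=(A*\alpha,B*\beta)$, where $A_{ij}=\lambda_{i,r+j}$ and $B_{ij}=\lambda_{r+j,i}$. The kernel equations are
$$
A*\alpha=Z^T\beta Y,\qquad B*\beta=Z\alpha Y^T. \tag{6}
$$
Arrange $\Lambda$ so that $A_{11}A_{22}/(A_{12}A_{21})\ne1$. Swapping columns $r+1$ and $r+2$ inverts this ratio and leaves $B$ unchanged. We may thus assume that the leading $2\times2$ minor of $A*B$ is nonzero.

We claim that for each $k\le r$ there is a point with $k$ principal blocks at which $Z,Y$ are supported on their leading $k\times k$ submatrices. For $k=1$, any real point of $\mathcal F$ with this support will do.

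Let $(Z_0,Y_0)$ be such a point for $k-1$, with kernel vector $v_0=(\alpha_0,\beta_0)$. Rescale $\Lambda$ so that the $k$th rows and columns of $A$ and $B$ consist of ones. After a small perturbation within the same support, we may assume
$$
\|v_0\|_\Lambda^2\ne0,\qquad \Delta:=\alpha_0-Z_0^TZ_0\,\alpha_0\,Y_0^TY_0\ne0. \tag{7}
$$
To see this, choose $i,j\le\min(2,k-1)$ with $A_{ij}B_{ij}\ne1$. The points $Z_0=\pm\sqrt{A_{ij}B_{ij}}\,E_{ii}$, $Y_0=E_{jj}$ lie on $\mathcal F$ and have real one-dimensional kernel. There the map $\alpha\mapsto Z_0^TZ_0\alpha Y_0^TY_0$ has no eigenvalue $1$. For $k\ge3$, Lemma 3.2 shows that (7) holds generically. For $k=2$, the restricted hypersurface has two components, and the two signs cover both.

*Step 2: Coupling a new kernel vector to $v_0$.* Choose $z\neq0$ so that neither $S=z^2Y_0^TY_0$ nor $T=z^{-2}Z_0^TZ_0$ has eigenvalue $1$. For fixed vectors $\zeta,\eta$, consider the family
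$$
Z=\begin{pmatrix}\sigma_0Z_0&0\\ \varepsilon\zeta^T&\sigma_1z\end{pmatrix},\qquad
Y=\begin{pmatrix}Y_0&0\\ \varepsilon\eta^T&1/z\end{pmatrix}
$$
near $(\sigma_0,\sigma_1,\varepsilon)=(1,1,0)$.

At $\varepsilon=0$, the system (6) splits into the leading $(k-1)\times(k-1)$ part, the corner $(k,k)$, the rest of row $k$, and the rest of column $k$. All entries outside the $k\times k$ submatrices vanish. At $(1,1,0)$, the kernel is spanned by $v_0$ and $v_1=(E_{kk},E_{kk})$.

Choose a complement to this kernel that respects the splitting. The Schur complement of $M-J$ on the span of $v_0,v_1$ is an analytic matrix
$$
\begin{pmatrix}e_0&e\\e&e_1\end{pmatrix}.
$$
At $\varepsilon=0$ we have $e=0$, and $e_i$ is a function of $\sigma_i$ with a simple zero at $1$. Changing the signs of the $k$th row and column of $\alpha$ and $\beta$ shows that $e$ is even in $\varepsilon$.

We compute its $\varepsilon^2$-coefficient at $\sigma_0=\sigma_1=1$. The first-order correction to $v_0$ adds a column $\varepsilon a$ and a row $\varepsilon b^T$ to $\alpha_0$. Eliminating the corresponding entries of $\beta$ from (6) gives
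$$
z^{-1}a=T(I-T)^{-1}\alpha_0\eta,\qquad zb^T=\zeta^T\alpha_0S(I-S)^{-1}.
$$
For the corrected vector, $(Z^T\beta Y)_{kk}=0$. Pairing with $v_1$ therefore gives, modulo $\varepsilon^4$,
$$
\begin{aligned}
-e\equiv(Z\alpha Y^T)_{kk}&=\varepsilon^2\bigl(\zeta^T\alpha_0\eta+z^{-1}\zeta^Ta+zb^T\eta\bigr)\\
&=\varepsilon^2\,\zeta^T(I-T)^{-1}\Delta\,(I-S)^{-1}\eta .
\end{aligned}
$$
By (7), we can choose $\zeta,\eta$ to make this nonzero. Then $e$ is $\varepsilon^2$ times a unit, and $(e_0,e_1,\sqrt e)$ are local coordinates on the family. The focal equation is $e_0e_1=e^2$. All its solutions other than the origin are smooth points of $\mathcal F$.

*Step 3: Following the blocks.* At the point $(e_0,e_1)=(-e\tau,-e/\tau)$, the kernel is close to the line through $v_0+\tau v_1$. The matrices $v_0$ and $v_1$ occupy disjoint rows and columns, so
$$
K(v_0+\tau v_1)=K(v_0)\oplus\tau^2K(v_1).
$$
Choose $\tau_*\ne0$, and paths in $\mathbb P^1$ from $0$ to $\tau_*$ and from $\infty$ to $\tau_*$. We take them to avoid $0$ and $\infty$ after their starting points, and to avoid the finitely many $\tau$ at which the two summands share a nonzero eigenvalue. For small $\delta$, lift the paths by
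$$
(e_0,e_1,e)=\delta(-\tau^2,-1,\tau)\qquad\text{and}\qquad(e_0,e_1,e)=\delta\tau_*^2(-1,-\tau^{-2},\tau^{-1}),
$$
choosing the square roots of $e$ so that the endpoints agree. The $k-1$ blocks of $K(v_0)$ persist along the first path. The block of $K(v_1)$ persists along the second.

The first path starts at a point with $\varepsilon=0$ and kernel spanned by $v_0$. Move the corner entries of $Z$ and $Y$ to zero through general complex values. This reaches $(Z_0,Y_0)$ without changing the kernel, so the $k-1$ blocks are principal.

The second path starts at a point with $\varepsilon=0$ and kernel spanned by $v_1$. Moving $\sigma_0$ to zero in the same way reaches $\operatorname{rank}Z=1$, so this block is principal too. The common endpoint has $k$ principal blocks, which completes the induction. ∎

*Proof of Theorem 1.1.* The pairs with $x\hat y^T=0$, $\hat y^Tx=0$, $\operatorname{rank}x=a$ and $\operatorname{rank}\hat y=b$ form an irreducible variety of dimension
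$$
mn-(m-a-b)(n-a-b).
$$
Over $\mathcal X_{\rm sing}$ we have $a\le r-1$ and $b\le m-r$. A divisor can occur only for $b=m-r$, and then it dominates $\mathcal X^*$. This is hypothesis 1 of Theorem 2.1. Hypothesis 2 follows from Lemma 3.2.

At a general focal point, Proposition 3.3 and Lemma 3.1 show that $v$ determines the row and column spaces. A critical point with these spaces is the orthogonal projection of $u$ onto their tensor product, so it is unique. This is hypothesis 3.

For $m=n=2$, the polynomial $f$ is quadratic in $ZY$, with simple roots $\pm\lambda$ at $g=h=I$. If $\mathcal F$ has two components, they are exchanged by changing the sign of the second row. Example 3 and Lemma 3.1 therefore give hypothesis 3 on each component. Thus $G=S_D$ in all cases.

Finally, let $U$ be real and diagonal. Keeping any $r$ diagonal entries gives a critical point. It is nondegenerate when the discarded entries are small, hence for general diagonal $U$. These $\binom mr$ points persist for nearby data, so $D\ge\binom mr$. ∎

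## 4. Hankel Matrices

A Hankel matrix is given by a vector $x=(x_0,\dots,x_d)$, and $d\ge2r$. The weights induce an inner product $\sum_i\omega_ix_ix_i'$ with $\omega_i>0$.

We regard $x$ as the functional on binary forms of degree $d$ with $x(s^{d-i}t^i)=x_i$. To a vector $v$ we attach the form $\hat v$ defined by $x(\hat v)=\langle x,v\rangle$, so that $\hat v=\sum_i\omega_iv_is^{d-i}t^i$. For a binary form $a$, let $E_a$ be the space of functionals that vanish on all multiples of $a$.

We use the following classical facts; see [9, §1.3].

- The space $E_a$ has dimension $\deg a$. If $\deg a+\deg b\le d+1$, then $E_a\cap E_b=E_{\gcd(a,b)}$.
- The Hankel matrices of rank at most $r$ form the variety $\mathcal X=\bigcup_{\deg a=r}E_a$.
- The regular points of $\mathcal X$ are those of rank $r$. Such a point determines $a$ up to scale, and its tangent space is $E_{a^2}$.

Hence $\mathcal N$ is the birational image of the vector bundle
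$$
\mathcal E=\{(a,x,y):a\in\mathbb P^r,\ x\in E_a,\ a^2\mid\hat y\}.
$$
The spaces $\mathcal V_a=E_{a^2}\cap E_a^\perp$ form a vector bundle $\mathcal V$ of rank $r$ over the open set where $E_a$ is nondegenerate. This set contains all real $a$.

**Lemma 4.1.** *For every inner product, $\mathcal F$ is reduced and irreducible. At its general point, the pair $(a,v)$ with $A_yv=v$ is general in $\mathcal V$.*

*Proof.* Write $x=\sum_{i=1}^rc_i\gamma(t_i)$, where $\gamma(t)=(1,t,\dots,t^d)$. Let $v_i$ be the projection of $\gamma'(t_i)$ to $\mathcal V_a$, and let $M$ be the Gram matrix of the $v_i$. Differentiating $x$ twice gives
$$
f=\frac{\det(M-\operatorname{diag}\rho)}{\det M},\qquad \rho_i=\frac{\langle y,\gamma''(t_i)\rangle}{c_i}.
$$
On a dense open set stable under scaling $y$, we may use the $\rho_i$ as coordinates in place of the $c_i$.

The polynomial $f$ has degree one in each $\rho_i$ and has constant term $1$. A factorization would separate some $\rho_i$ from some $\rho_j$. Taking the coefficient of the product of all the other variables would then factor
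$$
(M_{ii}-\rho_i)(M_{jj}-\rho_j)-M_{ij}^2,
$$
and so $M_{ij}$ would vanish identically. But $v_i$ spans $E_{a\ell_i}\cap E_a^\perp$, where $\ell_i=t-t_is$. For real parameters, the lines through $v_i$ and $v_j$ therefore have the same limit as $t_j\to t_i$. They are not always orthogonal, and $f$ is irreducible.

On $f=0$, the kernel vector $v=\sum\xi_iv_i$ has $\xi_i^2$ proportional to $\partial f/\partial\rho_i$. So in general all $\xi_i$ are nonzero, and $\rho_i=(M\xi)_i/\xi_i$. For general fixed $a$, the hypersurface $f=0$ in $\mathbb C^r$ thus maps generically injectively to $\mathbb P(\mathcal V_a)$. Both have dimension $r-1$, so the map is dominant. ∎

Suppose a regular critical point $\tilde x\in E_{\tilde a}$ is degenerate along $v$. Differentiating the conditions that define $\mathcal E$ gives
$$
v\in E_{\tilde a^2}\qquad\text{and}\qquad\tilde a\mid\hat v. \tag{8}
$$

**Lemma 4.2.** *Let the inner product be diagonal, and let $d>2$. For general $(a,v)\in\mathcal V$, the only solution $\tilde a\in\mathbb P^r$ of (8) is $a$.*

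*Proof.* For $a=t^r$, the space $\mathcal V_a$ consists of the vectors supported on the indices $r,\dots,2r-1$. Choose $v$ with
$$
\hat v=t^r(s+t)^{r-1}s^{d-2r+1}.
$$
Its entries at these indices are positive. A solution of (8) has the form $\tilde a=s^it^j(s+t)^{r-i-j}$, with $i\le\min(r,d-2r+1)$.

The functional $v$ kills $\tilde a^2(s+t)^{d-2r}$. The coefficients of this form are positive at the indices $2j,\dots,d-2i$ and zero elsewhere. So the two intervals of indices are disjoint. Either $j=r$ and $\tilde a=a$, or
$$
d-r<2i\le\min(2r,\ 2d-4r+2).
$$
The second case forces $d=3r-1$ and $\tilde a=s^r$.

Now perturb $(a,v)$ in $\mathcal V$. Every solution of (8) is close to one of those just found. Exactly $r$ linear factors of $\hat v$ are close to $t$, so the only solution near $t^r$ is $a$ itself. This proves the lemma when $d\ne3r-1$. When $d=3r-1$, it shows that for general $(a,v)$ any other solution is coprime to $a$.

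In that case $r\ge2$, so $d>2r$. Consider the point of $\mathcal V$ with $a=s^{r-1}t$ and $\hat v=s^{d-1}t$. The divisors of $\hat v$ of degree $r$ are $a$ and $s^r$. The latter fails (8), because $v(s^{d-1}t)\ne0$. After a perturbation, every solution therefore contains the unique linear factor of $\hat v$ close to $t$. So, for general $(a,v)$, no solution is coprime to $a$. ∎

*Proof of Theorem 1.2.* The part of $\mathcal N$ over $\mathcal X_{\rm sing}$ is parametrized by $a=b\ell$, $x\in E_b$ and $a^2\mid\hat y$, with $\ell$ linear. It is irreducible and dominates $\mathcal X^*$. This is hypothesis 1 of Theorem 2.1, and Lemma 4.1 gives hypothesis 2.

A critical point in $E_a$ is the orthogonal projection of $u$ to $E_a$. So Lemmas 4.1 and 4.2 give hypothesis 3 when $d>2$.

For an arbitrary inner product and $d\ge4r-1$, condition (8) puts $v$ in $E_{\gcd(a,\tilde a)^2}$. Since all $\xi_i$ are nonzero, this again forces $\tilde a=a$.

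For $d=2$, we can rescale the weights to $(1,2\lambda,1)$. If $\lambda\ne1$, hypothesis 3 follows from Example 3 and Lemma 3.1, restricted to symmetric matrices. If $\lambda=1$, the spectral theorem gives $D=2$, and $G=S_2$ by transitivity.

For the bound on $D$, let $b$ be a product of $\lfloor d/2\rfloor$ pairwise nonproportional real linear forms, none proportional to $s$. Put $\hat u=b^2s^{d-2\deg b}$. Each divisor $a$ of $b$ of degree $r$ gives a point $(a,0,u)\in\mathcal E$.

Write $\hat u=a^2h$. Since $a$ and $h$ are coprime, the forms $2a\dot ah+a^2\dot h$ comprise all multiples of $a$ of degree $d$. The image of $d\pi$ at this point thus contains both $E_a$ and $E_a^\perp$. Hence $\mathcal E\to V_{\mathbb C}$ is a local isomorphism at $\binom{\lfloor d/2\rfloor}{r}$ points over $u$, and $D$ is at least that large. ∎

Reversing the rows gives the same theorem for Toeplitz matrices. We have not determined the groups for the Sylvester matrices of [11, §4]. Theorem 2.1 offers a route to them that does not require their ED degrees.
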